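# A short proof of a data-dependent generalisation error bound for the AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

Usunier, Amini and Gallinari (2005) bounded the generalisation error for the Area Under the ROC Curve (AUC) by a Rademacher average over pairs of instances. Their proof draws a second sample, exchanges instances between the two samples, and treats the four Rademacher processes that result. We prove the same theorem, with the same constants, without these steps. If the instances with sign $+1$ are integrated out of the Rademacher sum, its average over the signs is *exactly* the generalisation gap. The theorem follows from this identity, one exchange of a supremum with an expectation, and McDiarmid's inequality. We also recover the empirical and kernel versions of the bound, with smaller constants.

## 1. Introduction

In bipartite ranking, a scoring function $f$ is judged by how often it places a positive instance above a negative one. Given positive instances $(x_i)_{i=1}^n$ and negative instances $(x'_j)_{j=1}^m$, this is measured by the AUC, which satisfies

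$$1-AUC(f,S)\le \frac1{nm}\sum_{i,j} I_{f(x_i)\le f(x'_j)},$$

where $S$ is the sample and $I$ denotes an indicator. To guarantee performance on new data, one compares such averages with their expectations, uniformly over a class of functions. The $nm$ terms share instances, so the symmetrisation inequality for independent terms does not apply to them directly.

The main theorem of (Usunier et al., 2005) overcomes this by giving each instance a random sign and weighting each pair by the mean of its two signs. We give a simpler proof of that theorem, based on the following observation. The signs cut the sample into two independent parts, and every pair that straddles the cut has weight zero. One part can therefore serve as a test set for the other, and no second sample is needed.

Section 2 reviews earlier proofs and the origins of the ideas used here. Section 3 states and proves the theorem. Section 4 derives the versions that can be computed from the data.

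## 2. Related work

The proof in (Usunier et al., 2005) adapts the method of (Bartlett & Mendelson, 2002). After a concentration step, it bounds the expected uniform deviation in four stages:

1. It replaces the true mean by an average over an independent second sample.
2. It shows that exchanging instances between the samples preserves the expected supremum.
3. It expands the exchanged difference into four signed sums, two of which mix the samples.
4. It splits the supremum into four and shows that their expectations agree.

The extension to the multiclass AUC in (Yang et al., 2021, Appendix E.1) also exchanges instances with a second sample. We keep the concentration step and replace all four stages by one identity and one inequality.

Other approaches lead to different complexity terms. Writing a U-statistic as an average of sums of independent blocks, as in (Clémençon et al., 2008), gives a Rademacher average over disjoint pairs. The bound of (Maurer & Pontil, 2019) uses Gaussian averages and Lipschitz conditions. Symmetrising the two classes one after the other can lose a factor of two, as the remark in section 3.2 shows.

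Random splitting is itself an established idea. Comparing two parts of one sample underlies the maximum discrepancy (Bartlett et al., 2002) and the permutational Rademacher complexity (Tolstikhin et al., 2015). Selecting each pair with probability $1/4$ and applying Jensen's inequality is the standard way to decouple a quadratic form (see Vershynin's note).

The closest precedent we know is the comparison of a one-sample empirical process with its weighted bootstrap version in (Fromont, 2007), restated in (Maillard & Saumard, 2026, section 2). As we recall it, Fromont's proof also fixes the weights and integrates out the observations whose centred weights have a given sign. Our contribution is to observe that the weights of Usunier et al. make this device exact for dependent pairs. We know of no earlier proof of their theorem along these lines.

## 3. A new proof of the generalisation error bound

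### 3.1. Notations and Definitions

Let $\mathcal D_1$ and $\mathcal D_{-1}$ be the distributions of the positive and negative instances on a space $\mathcal X$. The sample $S=(x_1,\dots,x_n,x'_1,\dots,x'_m)$ has distribution $\mathcal D_1^n\times\mathcal D_{-1}^m$, with $n,m\ge1$. For $Q:\mathcal X^2\to[0,1]$, write

$$\mathbb EQ=\mathbb E_{x\sim\mathcal D_1,\,x'\sim\mathcal D_{-1}}Q(x,x'),\qquad \hat{\mathbb E}_SQ=\frac1{nm}\sum_{i,j}Q(x_i,x'_j).$$

Give $x_i$ a sign $\sigma_i$ and $x'_j$ a sign $\nu_j$. The signs are uniform on $\{-1,+1\}$, and independent of each other and of $S$. Put

$$Z_Q=\frac4{nm}\sum_{i,j}\frac{\sigma_i+\nu_j}{2}\,Q(x_i,x'_j).$$

The complexities of a class $\mathcal Q$ defined in (Usunier et al., 2005) are

$$\hat R^{AUC}_{n,m}(\mathcal Q)=\mathbb E_{\sigma,\nu}\sup_{Q\in\mathcal Q}Z_Q,\qquad R^{AUC}_{n,m}(\mathcal Q)=\mathbb E_S\,\hat R^{AUC}_{n,m}(\mathcal Q).$$

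The quantity to be bounded is

$$\Phi(S)=\sup_{Q\in\mathcal Q}\big(\mathbb EQ-\hat{\mathbb E}_SQ\big).$$

As is implicit in the original statement, the functions $Q$ and these suprema are assumed measurable.

### 3.2. Main result

**Theorem 1** (Usunier et al., 2005, theorem 1). *For every class $\mathcal Q$ of functions from $\mathcal X^2$ to $[0,1]$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\forall Q\in\mathcal Q,\qquad \mathbb EQ\le\hat{\mathbb E}_SQ+R^{AUC}_{n,m}(\mathcal Q)+\sqrt{\frac{n+m}{2nm}\ln(1/\delta)}.$$

*Proof.* As in the original proof, we first pass from $\Phi$ to its mean. The next lemma is McDiarmid's inequality with the constants substituted (see Appendix A).

**Lemma 2.** *Let $\kappa>0$. Suppose that a measurable function $g(S)$ changes by at most $\kappa/n$ when one $x_i$ is replaced, and by at most $\kappa/m$ when one $x'_j$ is replaced. Then, with probability at least $1-\delta$,*

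$$g(S)\le\mathbb E_S\,g+\kappa\sqrt{\frac{n+m}{2nm}\ln(1/\delta)}.$$

Each $x_i$ occurs in $m$ of the $nm$ terms of $\hat{\mathbb E}_SQ$, each $x'_j$ occurs in $n$ of them, and the terms lie in $[0,1]$. Hence lemma 2 applies to $\Phi$ with $\kappa=1$. It remains to prove that $\mathbb E_S\Phi\le R^{AUC}_{n,m}(\mathcal Q)$.

For fixed signs, let $\mathbb E_+$ be the operator that integrates out the instances with sign $+1$, each under its own distribution, and holds the other instances fixed. Since the instances are independent, Fubini's theorem gives $\mathbb E_S\mathbb E_+=\mathbb E_S$ for each choice of signs.

**Lemma 3.** *For every $S$ and every $Q$,*

$$\mathbb EQ-\hat{\mathbb E}_SQ=\mathbb E_{\sigma,\nu}\,\mathbb E_+Z_Q.$$

*Proof (of lemma 3).* By the definition of $\mathbb E_+$,

$$\mathbb E_+\Big[\frac{\sigma_i+\nu_j}{2}\,Q(x_i,x'_j)\Big]=
\begin{cases}
\mathbb EQ&\text{if }\sigma_i=\nu_j=+1,\\
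-Q(x_i,x'_j)&\text{if }\sigma_i=\nu_j=-1,\\
0&\text{otherwise.}
\end{cases}$$

The first two cases each have probability $1/4$. Average over the signs, sum over $(i,j)$, and multiply by $4/(nm)$. □

Apply lemma 3, bound $Z_Q$ by its supremum, and exchange $\mathbb E_S$ with the finite average over the signs:

$$\mathbb E_S\Phi=\mathbb E_S\sup_{Q\in\mathcal Q}\mathbb E_{\sigma,\nu}\mathbb E_+Z_Q\;\le\;\mathbb E_{\sigma,\nu}\mathbb E_S\mathbb E_+\sup_{Q\in\mathcal Q}Z_Q=R^{AUC}_{n,m}(\mathcal Q).\tag{1}$$

The last equality uses $\mathbb E_S\mathbb E_+=\mathbb E_S$. This proves theorem 1. □

*Remark.* Inequality (1) is sharp for all $n$ and $m$. Take both distributions uniform on $[0,1]$, and let $\mathcal Q$ consist of the indicators of finite unions of rectangles with rational corners. Almost surely the $nm$ points $(x_i,x'_j)$ are distinct. Every pattern of zeros and ones on them is then realised by functions with $\mathbb EQ$ arbitrarily close to $1$. Thus $\mathbb E_S\Phi=1$, and

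$$R^{AUC}_{n,m}(\mathcal Q)=\frac4{nm}\,\mathbb E_{\sigma,\nu}\,\#\{(i,j):\sigma_i=\nu_j=1\}=1.$$

By comparison, symmetrising one class at a time gives the complexity term

$$\frac2{nm}\mathbb E_{S,\sigma}\sup_Q\sum_{i,j}\sigma_iQ(x_i,x'_j)+\frac2{nm}\mathbb E_{S,\nu}\sup_Q\sum_{i,j}\nu_jQ(x_i,x'_j).$$

This is never smaller than $R^{AUC}_{n,m}(\mathcal Q)$, and in this example it equals $2$.

## 4. Computing the bound from the sample

The proof of theorem 1 does not depend on this section, which recovers its two applications in (Usunier et al., 2005). The first replaces the complexity by its empirical value.

**Corollary 4.** *In the setting of theorem 1, with probability at least $1-\delta$,*

$$\forall Q\in\mathcal Q,\qquad \mathbb EQ\le\hat{\mathbb E}_SQ+\hat R^{AUC}_{n,m}(\mathcal Q)+3\sqrt{\frac{n+m}{2nm}\ln(1/\delta)}.$$

*Proof.* Replacing $x_i$ changes $\sup_QZ_Q$ by at most $\frac4{nm}\#\{j:\nu_j=\sigma_i\}$, whose mean over the signs is $2/n$. So $\hat R^{AUC}_{n,m}(\mathcal Q)$ changes by at most $2/n$. Likewise, it changes by at most $2/m$ when $x'_j$ is replaced. Lemma 2 therefore applies with $\kappa=3$ to $g=\Phi-\hat R^{AUC}_{n,m}(\mathcal Q)$, and $\mathbb E_S\,g\le0$ by (1). □

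The second application concerns a kernel $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$, where $\varphi$ maps $\mathcal X$ into a Hilbert space. For $B>0$, let

$$\mathcal F_{K,B}=\{x\mapsto\langle w,\varphi(x)\rangle:\|w\|\le B\}.$$

Let $\ell(t)=\min(1,\max(0,1-t))$ and $u_{ij}=\varphi(x_i)-\varphi(x'_j)$, so that

$$\|u_{ij}\|^2=K(x_i,x_i)+K(x'_j,x'_j)-2K(x_i,x'_j).$$

**Theorem 5.** *With probability at least $1-\delta$, every $f\in\mathcal F_{K,B}$ satisfies*

$$\begin{aligned}
\mathbb E_{x,x'}I_{f(x)\le f(x')}\le{}&\frac1{nm}\sum_{i,j}\ell\big(f(x_i)-f(x'_j)\big)\\
&+\frac{2B(\sqrt n+\sqrt m)}{nm}\Big(\sum_{i,j}\|u_{ij}\|^2\Big)^{1/2}+3\sqrt{\frac{n+m}{2nm}\ln(1/\delta)}.
\end{aligned}$$

*Proof.* We follow the calculation of Usunier et al. It uses the contraction inequality (Meir & Zhang, 2003, theorem 7): if $\ell$ is 1-Lipschitz and $h_1,\dots,h_N$ are bounded real functions on a set $\Theta$, then

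$$\mathbb E_\sigma\sup_{\theta\in\Theta}\sum_k\sigma_k\ell(h_k(\theta))\le\mathbb E_\sigma\sup_{\theta\in\Theta}\sum_k\sigma_kh_k(\theta).$$

Together with the Cauchy–Schwarz inequality, this gives, for any vectors $v_1,\dots,v_N$,

$$\mathbb E_\sigma\sup_{\|w\|\le B}\sum_k\sigma_k\ell(\langle w,v_k\rangle)\le B\,\mathbb E_\sigma\Big\|\sum_k\sigma_kv_k\Big\|\le B\Big(\sum_k\|v_k\|^2\Big)^{1/2}.\tag{2}$$

Take $\mathcal Q=\{(x,x')\mapsto\ell(f(x)-f(x')):f\in\mathcal F_{K,B}\}$. Split $Z_Q$ into one sum with signs $\sigma$ for each $j$, and one sum with signs $\nu$ for each $i$. Applying (2) to each sum, and then the Cauchy–Schwarz inequality, we get

$$\begin{aligned}
\hat R^{AUC}_{n,m}(\mathcal Q)&\le\frac{2B}{nm}\Big[\sum_j\Big(\sum_i\|u_{ij}\|^2\Big)^{1/2}+\sum_i\Big(\sum_j\|u_{ij}\|^2\Big)^{1/2}\Big]\\
&\le\frac{2B(\sqrt m+\sqrt n)}{nm}\Big(\sum_{i,j}\|u_{ij}\|^2\Big)^{1/2}.
\end{aligned}$$

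Since $I_{t\le0}\le\ell(t)$, corollary 4 completes the proof. □

Theorem 5 implies the first inequality of theorem 6 in (Usunier et al., 2005), because $\sqrt n+\sqrt m\le\sqrt{2(n+m)}$ and $3\sqrt{\ln(1/\delta)}\le5\sqrt{\ln(2/\delta)}$. The second inequality there follows from $\|u_{ij}\|\le2c$, where $c$ is the largest norm of a feature vector in the sample.

## 5. Conclusion and perspectives

The generalisation gap is an exact average of the Rademacher sum that defines the AUC complexity. This identity gives the bound of Usunier, Amini and Gallinari from a single sample. It also explains their definition: the weight $(\sigma_i+\nu_j)/2$ removes the pairs that link the two parts of the sample, and the factor $4$ compensates for the probability that a pair lies in a given part.

Lemma 3 is linear and holds for each sample, so it can be summed over pairs of classes before any supremum is taken. This suggests using it in other analyses that exchange instances with a second sample, such as that of the multiclass AUC.

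## References

Bartlett, P. L., Boucheron, S., & Lugosi, G. (2002). Model selection and error estimation. *Machine Learning*, *48*, 85–113.

Bartlett, P. L., & Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, *3*, 463–482.

Clémençon, S., Lugosi, G., & Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Annals of Statistics*, *36*, 844–874.

Fromont, M. (2007). Model selection by bootstrap penalization for classification. *Machine Learning*, *66*, 165–207.

Maillard, G., & Saumard, A. (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.

Maurer, A., & Pontil, M. (2019). Uniform concentration and symmetrization for weak interactions. arXiv:1902.01911.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, London Math. Soc. Lecture Note Ser. 141, 148–188.

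Meir, R., & Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, *4*, 839–860.

Tolstikhin, I., Zhivotovskiy, N., & Blanchard, G. (2015). Permutational Rademacher complexity: a new complexity measure for transductive learning. arXiv:1505.02910.

Usunier, N., Amini, M.-R., & Gallinari, P. (2005). A data-dependent generalisation error bound for the AUC. *ICML 2005 Workshop on ROC Analysis in Machine Learning*.

Vershynin, R. A simple decoupling inequality in probability theory. Expository note, www.math.uci.edu/~rvershyn/papers/decoupling-simple.pdf.

Yang, Z., Xu, Q., Bao, S., Cao, X., & Huang, Q. (2021). Learning with multiclass AUC: theory and algorithms. arXiv:2107.13171.

## Appendix A: proof of lemma 2

The only result cited in the proof of theorem 1 is the following, which the original proof also cites.

**Theorem 6** (McDiarmid, 1989). *Let $g$ be a measurable real function of independent random variables $X_1,\dots,X_N$. Suppose that, for each $k$, altering only the $k$-th argument changes $g$ by at most $c_k$. Then, for every $t>0$,*

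$$\mathbb P(g-\mathbb Eg\ge t)\le\exp\Big(-\frac{2t^2}{\sum_kc_k^2}\Big).$$

Under the hypotheses of lemma 2,

$$\sum_kc_k^2=n\frac{\kappa^2}{n^2}+m\frac{\kappa^2}{m^2}=\kappa^2\,\frac{n+m}{nm}.$$

Taking $t=\kappa\sqrt{\frac{n+m}{2nm}\ln(1/\delta)}$ makes the probability bound equal to $\delta$. □
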